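# A Short Proof of the Lipschitz–Hölder Crossover in Parameter Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the Fisher information of a fitted model is singular, the stability of the least-squares estimate depends on second derivatives of the model and on the residual. Wang and Hao proved that, under a curvature condition, the estimate responds to data perturbations at a Lipschitz rate up to a scale proportional to the residual norm, and at a Hölder-$\frac12$ rate beyond it. We give a short, self-contained proof of this theorem under the same hypotheses. The proof projects the model output onto a single normal direction and combines the resulting growth inequality with minimality. One quadratic inequality then gives both rates, so the two regimes are never treated separately. The constants are explicit, and the zero-residual theorem of Wang and Hao follows with its stated constants or better ones.

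## 1. Introduction

Mechanistic models in biology are fitted to sparse and noisy measurements, and a fitted parameter is useful only if the data determine it reliably. Profile likelihood tests this through confidence intervals [10]. The well-posedness approach asks instead how far the estimate moves when the data are perturbed [14]. First derivatives cannot settle that question along the null space of the Fisher information.

Identification by second derivatives has a long history in statistics and econometrics. The slower rate along a null direction, and the accompanying sign ambiguity, are studied by Sargan [13], Rotnitzky et al. [12], and Dovonon and Hall [5]. The relevant tensor is the normal acceleration of Bates and Watts [1]. In optimization, Lipschitz and Hölder estimates for perturbed minimizers are commonly derived from second-order growth [3, 8].

Wang and Hao [15] determined how a small residual interacts with this degeneracy. Their main result, [15, Theorem 3], bounds the null component of the displacement by a multiple of $\varepsilon/\sqrt{\varepsilon+\varepsilon_*}$. Here $\varepsilon$ is the size of the perturbation and $\varepsilon_*$ is proportional to the residual norm. Their proof, the only one we know, solves a system of coupled inequalities for the range and null components. It does so once for the Lipschitz regime and once for the Hölder regime, and then joins the two bounds.

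In this paper we obtain the whole theorem from one scalar growth inequality. For a nonzero residual, that inequality is a quantitative form of a classical fact: an augmented Lagrangian grows quadratically under the second-order sufficient condition [2, 9, 11]. This fact rests on the lemma of Finsler [6] and Debreu [4]. We prove the form we need directly, and no cited result is used in the proofs. Our contribution is the reduction to this inequality, including a choice of multiplier that covers the zero residual, and a weighting that yields both rates at once.

## 2. Methods

### 2.1. Overview of the argument

Let $d$ be the displacement of the estimate, let $\Phi$ be the resulting change in the model output, and put $p=\|\Phi\|$. Write the residual as $\nu e$, where $e$ is a unit vector normal to the range of the Jacobian. If $\nu=0$, every unit normal qualifies, and we pick the one along which the null component of $d$ bends the output.

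In either case, Taylor's formula gives

$$
\gamma_0\|d\|^2\le 4\langle e,\Phi\rangle+\frac{p^2}{2\nu_1},
$$

with positive constants $\gamma_0,\nu_1$ specified below. There are two upper bounds for $\langle e,\Phi\rangle$. Cauchy–Schwarz gives $\varepsilon\langle e,\Phi\rangle\le\varepsilon p$, and minimality gives $\nu\langle e,\Phi\rangle\le\varepsilon p-p^2/2$. Multiplying the growth inequality by $\varepsilon+\nu\le2\nu_1$ lets us use both:

$$
0\le\gamma_0(\varepsilon+\nu)\|d\|^2\le p\,(8\varepsilon-p).
$$

The maximum of the right side gives the crossover bound. Its nonnegativity gives $p\le8\varepsilon$, which controls the range component.

### 2.2. Stability of the full parameter vector

#### 2.2.1. Definitions

We use the setting of [15]. The vector $h(\eta)\in\mathbb R^m$ stacks the model outputs over all observation times and channels, $\eta\in\mathbb R^k$ is the parameter, and $\hat h\in\mathbb R^m$ is the data. Vector norms are Euclidean. Fix a closed ball $U=\overline B(\eta^*,R)$ with $R>0$. For $\delta\in\mathbb R^m$, put

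$$
l_\delta(\eta)=\tfrac12\|h(\eta)-\hat h+\delta\|^2,
\qquad
\mathcal M_\delta=\operatorname*{arg\,min}_{\eta\in U}l_\delta(\eta).
$$

**Assumption 1 (Smoothness and a unique fit).** The map $h$ is $C^2$ near $U$, and $\mathcal M_0=\{\eta^*\}$.

Each $\mathcal M_\delta$ is nonempty by compactness, and it may contain several points.

#### 2.2.2. Derivatives and curvature constants

Let $J=Dh(\eta^*)$ and $H=D^2h(\eta^*)$, and let $F=J^\top J$ be the Fisher information. The residual is $r^*=h(\eta^*)-\hat h$, with norm $\nu$. Since $\eta^*$ is an interior minimizer, $J^\top r^*=0$.

Put $\Phi(d)=h(\eta^*+d)-h(\eta^*)$. For $\|d\|\le R$, Taylor's formula gives

$$
\bigl\|\Phi(d)-Jd-\tfrac12H[d,d]\bigr\|\le\omega(\|d\|)\,\|d\|^2,
\tag{1}
$$

where $\omega(s)=\frac12\sup_{\|u\|\le s}\|D^2h(\eta^*+u)-H\|$ is nondecreasing and tends to $0$ as $s\to0$.

Let $\mathcal N=\ker F=\ker J$ and $\mathcal R=\mathcal N^\perp$. Subscripts $\mathcal N$ and $\mathcal R$ denote orthogonal components. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}J$, and let $\Pi^\perp=I-\Pi$. The smallest positive singular value $\sigma_+$ of $J$ satisfies $\|Jd\|\ge\sigma_+\|d_{\mathcal R}\|$. (If $J=0$, any positive number serves as $\sigma_+$.) The constants

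$$
M_\Pi=\sup_{0<\|d\|\le R}\frac{\|\Pi\Phi(d)-Jd\|}{\|d\|^2},
\qquad
M_\perp=\max_{\|u\|=1}\|\Pi^\perp H[u,u]\|
$$

are finite, the first by (1). For singular $F$, define

$$
c_2=\min_{u\in\mathcal N,\ \|u\|=1}\|\Pi^\perp H[u,u]\|,
\qquad
\gamma=\min_{u\in\mathcal N,\ \|u\|=1}\Bigl\langle \frac{r^*}{\nu},\Pi^\perp H[u,u]\Bigr\rangle ,
$$

the latter only when $\nu>0$. Cauchy–Schwarz and the definitions give $\gamma\le c_2\le M_\perp$.

When $c_2>0$, the crossover scale is $\varepsilon_*=\hat\gamma\nu$, where $\hat\gamma=\gamma/c_2$. We set $\varepsilon_*=0$ if $\nu=0$. In all cases $\varepsilon_*\le\nu$.

#### 2.2.3. Residual effects on the order of stability

**Theorem 1 (Lipschitz–Hölder crossover).** *Suppose that Assumption 1 holds, $F$ is singular, and $0<\gamma_0\le c_2$. If $\nu>0$, suppose also that $\gamma\ge\gamma_0$. Define*

$$
\nu_1=\frac{\gamma_0\sigma_+^2}{36M_\perp^2},
\qquad
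C_{\mathcal N}=\frac4{\sqrt{\gamma_0}},
\qquad
C_{\mathcal R}=\frac8{\sigma_+}\Bigl(1+\frac{2M_\Pi}{\gamma_0}\Bigr).
$$

*There is $\varepsilon_0>0$ with the following property. If $\nu\le\nu_1$, $0<\varepsilon=\|\delta\|<\varepsilon_0$ and $\eta_\delta\in\mathcal M_\delta$, then $\Delta\eta=\eta_\delta-\eta^*$ satisfies*

$$
\|\Delta\eta_{\mathcal N}\|\le\|\Delta\eta\|
\le \frac{C_{\mathcal N}\,\varepsilon}{\sqrt{\varepsilon+\nu}}
\le \frac{C_{\mathcal N}\,\varepsilon}{\sqrt{\varepsilon+\varepsilon_*}},
\qquad
\|\Delta\eta_{\mathcal R}\|\le C_{\mathcal R}\,\varepsilon .
\tag{2}
$$

*In particular:*

*(i) Lipschitz regime. For $\nu>0$ and $\varepsilon\le\varepsilon_*$, we have $\|\Delta\eta\|\le C_{\mathcal N}\varepsilon_*^{-1/2}\varepsilon$.*

*(ii) Hölder regime. For $\varepsilon\ge\varepsilon_*$, we have $\|\Delta\eta_{\mathcal N}\|\le C_{\mathcal N}\varepsilon^{1/2}$.*

*(iii) Limiting cases. The regimes meet at $\varepsilon=\hat\gamma\nu$. At $\nu=0$ only (ii) remains, and the rates are $\varepsilon^{1/2}$ on $\mathcal N$ and $\varepsilon$ on $\mathcal R$. At fixed $\nu>0$, (i) governs the limit $\varepsilon\to0$. Its window has width $\hat\gamma\nu\le\nu$, and its constant is $C_{\mathcal N}(\hat\gamma\nu)^{-1/2}$.*

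This contains [15, Theorem 3]. There the constants $\nu_1,C_{\mathcal N},C_{\mathcal R}$ may also depend on $c_2$, $R$ and $\omega$, and the bound in (i) has an additional term $C_{\mathcal R}\varepsilon$. As in [15], the threshold $\varepsilon_0$ depends on how well distant points of $U$ fit the data.

The zero-residual theorem [15, Theorem 1] follows. Its range bound has the factor $8/3$ where the next statement has $2$.

**Corollary 1 (Zero residual).** *Suppose that Assumption 1 holds, $F$ is singular, $c_2>0$ and $r^*=0$. For all sufficiently small $\varepsilon=\|\delta\|$ and all $\eta_\delta\in\mathcal M_\delta$,*

$$
\|\Delta\eta_{\mathcal R}\|\le\frac2{\sigma_+}\Bigl(1+\frac{8M_\Pi}{c_2}\Bigr)\varepsilon,
\qquad
\|\Delta\eta_{\mathcal N}\|\le\frac4{\sqrt{c_2}}\,\varepsilon^{1/2}.
$$

*Moreover, uniformly in $\delta$ and $\eta_\delta$ as $\varepsilon\to0$,*

$$
\|\Delta\eta\|\le\frac{2+o(1)}{\sqrt{c_2}}\,\varepsilon^{1/2},
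$$

$$
\Phi(\Delta\eta_{\mathcal R}\pm\Delta\eta_{\mathcal N})
=J\Delta\eta_{\mathcal R}+\tfrac12H[\Delta\eta_{\mathcal N},\Delta\eta_{\mathcal N}]+o(\varepsilon).
$$

*Thus the output does not detect the sign of the null component at order $\varepsilon$.*

Both proofs are given in the Appendices.

## 3. Results

### 3.1. An exactly solvable model attains the stated orders

The following variant of the quartic calculation after [15, Theorem 3] tests the bound (2). Take $\eta^*=0\in\mathbb R^3$, $R=1$, and

$$
h(\eta)=\bigl(\eta_1,\ \tfrac12(\eta_2^2+\eta_3^2),\ \eta_3^2\bigr),
\qquad
\hat h=(0,-\nu,0).
$$

Assumption 1 holds and $c_2=1$. For $\nu>0$ we have $\gamma=1$. We may therefore take $\gamma_0=1$, and $\varepsilon_*=\nu$.

For $\delta=(0,0,-\varepsilon)$,

$$
2l_\delta(\eta)=\eta_1^2+\bigl(\tfrac12\eta_2^2+\tfrac12\eta_3^2+\nu\bigr)^2+(\eta_3^2-\varepsilon)^2 .
$$

If $0<\varepsilon\le1$ and $\nu\le\varepsilon$, the minimizers have $\eta_1=\eta_2=0$ and $\eta_3^2=\frac25(2\varepsilon-\nu)$. In this range $(2\varepsilon-\nu)(\varepsilon+\nu)\ge2\varepsilon^2$, so

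$$
\|\Delta\eta_{\mathcal N}\|\ge\frac2{\sqrt5}\,\frac{\varepsilon}{\sqrt{\varepsilon+\nu}} .
$$

The null bound in (2) is thus attained within a factor $2\sqrt5$ throughout the Hölder regime. Taking $\varepsilon=\nu$ shows that a Lipschitz constant valid on the whole window in (i) must have order at least $\nu^{-1/2}$. Finally, $\delta=(\varepsilon,0,0)$ gives $\|\Delta\eta_{\mathcal R}\|=\varepsilon$, so the range rate is also attained.

## 4. Discussions

The proof keeps the elementary starting points of [15]: Taylor's formula, the first-order estimate (5) below, and comparison of the perturbed loss at $\eta_\delta$ and $\eta^*$. That comparison is the usual basic inequality of least-squares theory [7].

From there, the argument in [15] uses three supplementary lemmas, nine auxiliary constants, four conditions on the radius and three on the residual. It estimates the two regimes separately, and the zero-residual theorem has a proof of its own. The present argument needs no lemmas, one condition on the radius, and the bound $\varepsilon+\nu\le2\nu_1$. It never compares $\varepsilon$ with $\varepsilon_*$.

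Two choices account for the difference. First, we estimate the output displacement $p$ and the total displacement $\|d\|$, in place of the range and null components. The range component is eliminated before minimality is applied to the growth inequality, so no coupled system arises. Second, we use one scalar curvature for both rates. In [15], the Lipschitz bound comes from the component of $\Pi^\perp H$ along the residual, and the Hölder bound comes from its norm. Since $\langle e,\Phi\rangle\le\|\Phi\|$, the component along $e$ supplies both.

## 5. Appendices

### Supplementary Proofs

#### Theorem 1

**Proof.** Put $\Lambda=3M_\perp/\sigma_+$, so that $\nu_1=\gamma_0/(4\Lambda^2)$. Choose $\varrho\in(0,R]$ with

$$
2\omega(\varrho)+\Lambda M_\Pi\varrho\le\gamma_0/4 .
\tag{3}
$$

By compactness and the uniqueness in Assumption 1, the gap

$$
g=\min_{\varrho\le\|u\|\le R}\|\Phi(u)+r^*\|-\nu
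$$

is positive. Set $\varepsilon_0=\min\{\nu_1,g/2\}$. For $\delta$ and $\eta_\delta$ as in the theorem, write

$$
d=\Delta\eta,\quad \xi=d_{\mathcal N},\quad a=\|d_{\mathcal R}\|,\quad s=\|d\|,\quad \Phi=\Phi(d),\quad p=\|\Phi\| .
$$

*Step 1: minimality and the first-order estimate.* The inequality $l_\delta(\eta_\delta)\le l_\delta(\eta^*)$ says that $\|\Phi+r^*+\delta\|\le\|r^*+\delta\|$. Squaring gives

$$
2\langle r^*,\Phi\rangle\le2\varepsilon p-p^2 .
\tag{4}
$$

The same comparison and the triangle inequality give $\|\Phi+r^*\|\le\nu+2\varepsilon<\nu+g$, so $s<\varrho$. By the definitions of $\sigma_+$ and $M_\Pi$,

$$
\sigma_+a\le\|Jd\|\le p+M_\Pi s^2 .
\tag{5}
$$

*Step 2: growth along one normal direction.* There is a unit vector $e\perp\operatorname{range}J$ such that

$$
r^*=\nu e,
\qquad
\langle e,H[\xi,\xi]\rangle\ge\gamma_0\|\xi\|^2 .
$$

If $\nu>0$, take $e=r^*/\nu$ and use $\gamma\ge\gamma_0$. If $\nu=0$, write $\xi=\|\xi\|u$ with a unit vector $u\in\mathcal N$. Then take $e$ in the direction of $\Pi^\perp H[u,u]$, whose length is at least $c_2\ge\gamma_0$.

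The symmetric form $B(v,w)=\langle e,H[v,w]\rangle$ satisfies $|B(v,v)|\le M_\perp\|v\|^2$. Its eigenvalues therefore lie in $[-M_\perp,M_\perp]$, and

$$
B(\xi,\xi)=B(d,d)-B(d-\xi,d+\xi)\le B(d,d)+2M_\perp as .
$$

Also $s^2=\|\xi\|^2+a^2$ and $\gamma_0a^2\le M_\perp as$. Using (1), $\langle e,Jd\rangle=0$ and (5), we obtain

$$
\gamma_0s^2\le B(d,d)+3M_\perp as
\le2\langle e,\Phi\rangle+\Lambda ps+\bigl(2\omega(s)+\Lambda M_\Pi s\bigr)s^2 .
\tag{6}
$$

The last term is at most $\gamma_0s^2/4$ by (3). The arithmetic–geometric mean inequality gives $\Lambda ps\le\gamma_0s^2/4+p^2/(4\nu_1)$. Hence

$$
\gamma_0s^2\le4\langle e,\Phi\rangle+\frac{p^2}{2\nu_1}.
\tag{7}
$$

*Step 3: both rates at once.* Multiply (7) by $\varepsilon+\nu\le2\nu_1$. Since $\langle e,\Phi\rangle\le p$ and $\nu e=r^*$, inequality (4) yields

$$
0\le\gamma_0(\varepsilon+\nu)s^2
\le4\varepsilon p+4\langle r^*,\Phi\rangle+p^2
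\le p\,(8\varepsilon-p)\le16\varepsilon^2 .
$$

Thus $s\le C_{\mathcal N}\varepsilon/\sqrt{\varepsilon+\nu}$ and $p\le8\varepsilon$. In particular $s^2\le16\varepsilon/\gamma_0$, and (5) gives $a\le C_{\mathcal R}\varepsilon$. Since $0\le\varepsilon_*\le\nu$, this proves (2).

Dropping $\varepsilon$ from the denominator $\sqrt{\varepsilon+\varepsilon_*}$ gives (i), and dropping $\varepsilon_*$ gives (ii). Statement (iii) follows from these bounds and the definition of $\varepsilon_*$. ∎

**Remark (A common threshold for small residuals).** Fix $h$, $\eta^*$, $R$ and $\gamma_0$, and let the data vary subject to the hypotheses of Theorem 1. The number $\mu=\min_{\varrho\le\|u\|\le R}\|\Phi(u)\|$ does not depend on the data, and it is positive by Assumption 1. Since $g\ge\mu-2\nu$, the single threshold $\varepsilon_0=\min\{\nu_1,\mu/4\}$ works for all residuals with $\nu\le\min\{\nu_1,\mu/4\}$.

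#### Corollary 1

**Proof.** The case $\varepsilon=0$ is Assumption 1. Otherwise, apply Theorem 1 with $\nu=0$ and $\gamma_0=c_2$, keeping the notation of its proof. Then $s^2\le16\varepsilon/c_2$, which gives the null bound. Inequality (4) gives $p\le2\varepsilon$, and (5) then gives the range bound.

Because $p=O(\varepsilon)$ and $s=O(\varepsilon^{1/2})$, inequality (6) becomes

$$
c_2s^2\le2p+o(\varepsilon)\le4\varepsilon+o(\varepsilon),
$$

which is the asymptotic bound.

Finally, apply (1) at $d_{\mathcal R}\pm\xi$, both of which have norm $s$. We have $J\xi=0$, the terms of $H$ involving $d_{\mathcal R}$ are $O(as)=O(\varepsilon^{3/2})$, and the remainder is $o(\varepsilon)$. This gives the stated expansion. All the error bounds depend on $\delta$ and $\eta_\delta$ only through $\varepsilon$. ∎
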